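# Total variation independence of quadratic form and extreme-value form statistics for banded Gaussian covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Xue and Zou (2018) proved that a studentized quadratic form statistic and the largest off-band sample correlation are asymptotically independent for Gaussian data with a banded covariance matrix, when $\log p=o(n^{1/5})$. We strengthen this to a finite-sample bound in total variation. The bound holds for every banded Gaussian covariance matrix and for every maximum of statistics that each involve a bounded number of variables. In terms of an effective dimension $p_*$, it is $p_*^{-1+O(1/n)}$ up to logarithmic factors. It improves to $O(\log p_*/p_*)$ once $n$ exceeds a fixed power of $\log p_*$. In that range, for a fixed bandwidth, comparable variances and few nearly collinear variables, the dependence on the largest sample correlation has exact order $\log p/p$. Under the same conditions on the covariance matrix, a recalibrated joint limiting law holds as $n,p\to\infty$ at arbitrary relative rates.

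*Key words and phrases:* Asymptotic independence, Banded covariance matrix, Degenerate U-statistics, Switching lemma, Total variation.

## 1. Introduction

The asymptotic independence of a sum and a maximum is a classical subject; see Hsing (1995) for mixing sequences. It has become a tool of high-dimensional inference because it lets one combine a test for dense alternatives with a test for sparse ones.

For covariance matrices, this line of work begins with Li and Xue (2015). They considered independent and identically distributed sub-Gaussian entries with $\log p=o(n^{1/6})$. They bounded the difference between the joint distribution function and the product of the marginals by $C\min(p^{-1/5},\sqrt{n/p})$. Li, Xue and Zou (2018, Theorem 5) treated dependent Gaussian variables with a banded covariance matrix and $\log p=o(n^{1/5})$, building on Hall (1984) and Cai and Jiang (2011). Their theorem gives no rate.

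Later work covers U-statistics of several orders (He et al., 2021), point processes of sample covariances (Heiny and Kleemann, 2023) and dependent Gaussian sequences (Feng et al., 2024). Shi (2026) isolated the mechanism shared by such proofs, which is inclusion–exclusion over the exceedances of one threshold. That method requires estimates of joint exceedance probabilities, and it yields statements about distribution functions.

We improve Theorem 5 of Li, Xue and Zou (2018), for their statistics and within their Gaussian null model, in three ways.

- Independence holds in total variation, with a finite-sample bound. There is no assumption on the largest eigenvalue or on the correlations inside the band, and the bandwidth may grow.
- The maximum need not have a limiting law. The sample correlations may be replaced by arbitrary functions of a bounded number of variables.
- For a fixed bandwidth, under the conditions of Theorem 3, we compute the leading term of the dependence. It matches the order of the upper bound when $n$ exceeds a fixed power of $\log p$.

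The proof of the upper bound estimates no exceedance probability. Under resampling of the variables, a maximum becomes a decision list. We control this list by the switching lemma of Håstad (1986), in the spirit of Linial, Mansour and Nisan (1993). This lets us smooth the quadratic statistic by Gaussian integration by parts with a cutoff, a device used for example by Bally and Caramellino (2014).

Section 2 states the upper bound. Section 3 gives the joint limiting law and the exact order of dependence. All proofs follow in the Supplementary Materials.

## 2. Independence in Total Variation

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, forming the rows of the data matrix. Given a bandwidth $1\le k\le p$, put $\mathcal E=\{(i,j):j-i\ge k\}$ and consider

$$\mathbf H_0:\ \sigma_{ij}=0\quad\text{for all }(i,j)\in\mathcal E .$$

Let $N=n-1$. The Helmert vectors $Z_l=(X_1+\dots+X_l-lX_{l+1})/\sqrt{l(l+1)}$, $l\le N$, are independent $N_p(0,\Sigma)$. With $\tilde\rho_{ij}$ the sample correlations and $0/0=0$, define

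$$W_{ll'}=\sum_{(i,j)\in\mathcal E}z_{li}z_{lj}z_{l'i}z_{l'j},\qquad Q_n=\frac{\sum_{l<l'\le N}W_{ll'}}{(\sum_{l<l'\le N}W_{ll'}^2)^{1/2}},\qquad L_n=\max_{(i,j)\in\mathcal E}|\tilde\rho_{ij}| .$$

Our $Q_n$ is the statistic written $Q_n^2$ by Li, Xue and Zou (2018). We read their weights as off-band indicators and let both sums run over the $N$ centered vectors, as their null theory requires.

Consider a finite ordered family of pairs $(T_\alpha,Y_\alpha)$, with $T_\alpha$ real and $Y_\alpha$ in a Euclidean space. Suppose each pair is a measurable function of at most $d$ columns of the data matrix. If $\hat\alpha$ is the first maximizer of $T_\alpha$, we call $Y=Y_{\hat\alpha}$ an *extreme-value form statistic of order $d$*.

Thus $L_n$ has order 2, as does the largest sample covariance or rank correlation. The list of the $s$ largest absolute correlations, with their signs and locations, has order $2s$: maximize their sum over $s$-subsets of $\mathcal E$.

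We measure dependence by

$$\beta(Q_n,Y)=\sup_{D\text{ Borel}}\big|P\{(Q_n,Y)\in D\}-(P_{Q_n}\otimes P_Y)(D)\big| .$$

The covariance matrix enters only through the effective dimension

$$p_*=\frac{\operatorname{tr}(\Sigma^2)}{\max_I\|\Sigma_{I\times I}\|_F^2},$$

where $I$ ranges over the sets of $k$ consecutive indices. If $\lambda_{\max}(\Sigma)\le M_0$ and all $\sigma_{ii}\ge 1/M_0$, then $p_*\ge p/(M_0^4k)$. For every correlation matrix, $p_*\ge p/k^2$.

**Theorem 1.** *There are an absolute constant $c_0$ and constants $C_d$, depending only on $d$, with the following property. Let $n\ge3$, let $\Sigma$ satisfy $\mathbf H_0$ with $p_*\ge2$, and let $Y$ be an extreme-value form statistic of order $d$. Then*

$$\beta(Q_n,Y)\le C_d(\log p_*)^{c_0}\,p_*^{-1+c_0/n}.\tag{2.1}$$

*If in addition $n\ge(\log p_*)^{c_0}$, then*

$$\beta(Q_n,Y)\le C_d\,\frac{\log p_*}{p_*}.\tag{2.2}$$

Hence $\beta(Q_n,Y)\to0$ whenever $n,p_*\to\infty$. With bounded eigenvalues and variances bounded below, this allows every $k=o(p)$. For fixed $n>c_0$, the dependence still vanishes as $p_*\to\infty$, although $Q_n$ is then bounded and has no normal limit. We have not optimized $c_0$.

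## 3. Application to Testing Bandedness

In this section $k$ is fixed and all variances are positive. Let $\rho_{ij}$ be the population correlations. Following Cai and Jiang (2011), put $\Gamma_{p,\delta}=\{i:|\rho_{ij}|>1-\delta\text{ for some }j\ne i\}$.

Under $\mathbf H_0$, every off-band $\tilde\rho_{ij}$ has density proportional to $(1-x^2)^{(n-4)/2}$. Cai and Jiang (2012) used this exact law to study $L_n$ for independent variables at all growth rates of $p$. Let $G_n(t)=P(|\tilde\rho_{ij}|>t)$ and

$$M_n=-2\log\{\sqrt{8\pi}\,|\mathcal E|\,G_n(L_n)\},\qquad F(y)=\exp(-e^{-y/2}/\sqrt{8\pi}).$$

**Theorem 2.** *Assume $\mathbf H_0$ with $k$ fixed, $n\to\infty$, $p_*\to\infty$, and $|\Gamma_{p,\delta}|=o(p)$ for some $\delta\in(0,1)$. Then, for all $z$ and $y$,*

$$P(Q_n\le z,\ M_n\ge y)\to\Phi(z)\{1-F(y)\}.$$

*If $\log p=o(n^{1/2})$, then $M_n$ may be replaced by $nL_n^2-4\log p+\log\log p$.*

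The condition $p_*\to\infty$ holds when $p\to\infty$ and the variances are comparable. Some condition of this kind is also needed in Li, Xue and Zou (2018), since $Q_n$ has a limit of chi-square type if two variances dominate the rest.

By Theorem 2, the test that rejects when $Q_n+M_n$ exceeds the upper $\alpha$ quantile of $\Phi\star F$ has asymptotic size $\alpha$, however fast $p$ grows.

We next identify the leading term of the dependence. Define

$$\kappa_n=\frac{4\log p}{\operatorname{tr}(\Sigma^2)}\Big(\frac1p\sum_{i=1}^p\frac{(\Sigma^2)_{ii}}{\sigma_{ii}}\Big)^2 .$$

**Theorem 3.** *In addition to the conditions of Theorem 2, assume $\log p=o(n)$ and $1/M_0\le\sigma_{ii}\le M_0$ for a constant $M_0$. Fix $\lambda>0$ and define $t_n$ by $|\mathcal E|G_n(t_n)=\lambda$. Then, for every smooth $f$ with compact support,*

$$\operatorname{Cov}\big(f(Q_n),1\{L_n\le t_n\}\big)=-\kappa_n\Big\{\lambda e^{-\lambda}\int f'\,d\Phi+o(1)\Big\}.\tag{3.1}$$

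*Consequently $\liminf\beta(Q_n,L_n)/\kappa_n\ge e^{-1}\sqrt{2/\pi}$. If also $n\ge(\log p_*)^{c_0}$, then*

$$\beta(Q_n,L_n)\asymp\frac{\log p}{p}.$$

Theorem 3 also shows that (2.2), as a bound in terms of $p_*$, cannot be improved for any bandwidth. Let $\Sigma$ be diagonal, with $\sigma_{ii}=1$ if $k$ divides $i$ and $\sigma_{ii}=0$ otherwise. The problem then reduces to $p_*=\lfloor p/k\rfloor$ independent variables with bandwidth one.

## Supplementary Materials

In Sections S1–S5, $C$ denotes constants depending only on $d$, and $c$ denotes absolute exponents. Both may change from line to line. Since $\beta\le1$, we may assume that $p_*$ exceeds any given constant depending on $d$.

### S1. Blocks and kernels

Rescale $\Sigma$ so that the denominator of $p_*$ equals one. Give index $i$ the weight $r_i=\sum_j\sigma_{ij}^2$, so that the total weight is $p_*$.

Cut $\{1,\dots,p\}$ into intervals of length $k$, the last possibly shorter. Then $\Sigma$ is block tridiagonal, and by positive semidefiniteness every block has Frobenius norm at most one. Hence $\lambda_{\max}(\Sigma)\le3$ and each interval has weight at most 3. Merging neighbors gives intervals $I_1,\dots,I_m$ with weights in $[1,5]$, all but the last of length at least $k$. Thus $p_*/5\le m\le p_*$. Put $q=\log m$ and $\nu=\binom N2$.

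Write $\Sigma=HH^T$ with $H_{ij}=0$ unless $0\le i-j<k$. This is the Cholesky factorization, or a limit of such factorizations if $\Sigma$ is singular. Adjoin $Z_n=\sqrt n(\bar X-\mu)$ and represent $Z_l=He_l$, with $e_1,\dots,e_n$ independent $N_p(0,I)$.

The *blocks* $\varepsilon_a=(e_{lj}:l\le n,\ j\in I_a)$ are independent. Each data column depends on at most two blocks. Block $a$ affects only the columns in its *window* $I_a\cup I_{a+1}$.

For a set $J$ of blocks, $E_J$ integrates out these blocks and $\nabla_J$ is the gradient in their coordinates. Let $\mathcal L_J=\sum(e\,\partial_e-\partial_e^2)$, summed over the same coordinates, and $[P,P']_J=\nabla_JP\cdot\nabla_JP'$. For polynomials of bounded degree and $\ell\ge2$,

$$\|P\|_\ell\le\ell^{c}\|P\|_2,\quad \|\mathcal L_JP\|_2\le C\operatorname{sd}(P),\quad \|[P,P']_J\|_2\le C\operatorname{sd}(P)\operatorname{sd}(P').\tag{S.1}$$

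The first bound is Gaussian hypercontractivity (Janson, 1997, Chapter 5). The second follows from the Hermite expansion. The third follows from $2[P,P']_J=P\mathcal L_JP'+P'\mathcal L_JP-\mathcal L_J(PP')$ after centering. By Markov's inequality,

$$|P|\le Cq^c\|P\|_2\quad\text{with probability at least }1-m^{-4}.\tag{S.2}$$

We also use the Gaussian Poincaré inequality $\operatorname{Var}P\le E|\nabla P|^2$ and its extension $\|P-EP\|_\ell\le C\sqrt\ell\,\||\nabla P|\|_\ell$ (Pisier, 1986).

Let $\mathcal K$ be the space of symmetric kernels $u(e,e')$ that are polynomials of degree at most two, with Gaussian mean zero, in each argument. Write $\|u\|$ for the $L^2$ norm and $\|u\|_{\rm op}$ for the norm of the integral operator. Call $u$ *flat* if $\|u\|\le C$ and $\|u\|_{\rm op}\le Cm^{-1/2}$. Define

$$A(u)=\nu^{-1/2}\sum_{l<l'\le N}u(e_l,e_{l'}),\qquad B(u,v)=\nu^{-1}\sum_{l<l'\le N}(uv)(e_l,e_{l'}),\qquad B(u)=B(u,u).$$

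With $x=He$ and $x'=He'$, put

$$w_*=p_*^{-1}\sum_{(i,j)\in\mathcal E}x_ix_jx_i'x_j',\qquad \xi=\frac{x\cdot x'}{\sqrt{2p_*}} .$$

Then $w_*\in\mathcal K$ and $Q_n=A(w_*)/\sqrt{B(w_*)}$. For a set $S$ of blocks, let $w^S$ be $w_*$ with the coordinates in $S$ set to zero in both arguments.

**Lemma 1.**

*(i) In $L^2$, $w_*=\xi^2-\frac12+O(m^{-1/2})$. Moreover $\|w_*\|^2=\frac12+O(m^{-1/2})$, and for all $S$, $\|w^S\|\le C$ and $\|w^S\|_{\rm op}\le C/m$.*

*(ii) Let $S=\{a,b\}$ with $|a-b|\le1$, and $u=w_*-w^S$. Let $\bar u$ be the average of $u$ over independent sign changes of the $S$-part of each argument. Then $\|u\|\le Cm^{-1/2}$ and $\|\bar u\|\le C/m$.*

*(iii) Let $S=\{a,b\}$ with $|a-b|\ge2$. Put $u=w^{\{b\}}-w^S$, $v=w^{\{a\}}-w^S$ and $y=w_*-w^S-u-v$. Then $\|u\|,\|v\|\le Cm^{-1/2}$ and $\|y\|\le C/m$.*

*Proof.* Let $w_{\mathcal D}$ be the part of $w_*$ indexed by $\mathcal D\subset\mathcal E$. Wick's formula gives

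$$\|w_{\mathcal D}\|^2=p_*^{-2}\sum_{(i,j),(i',j')\in\mathcal D}(\sigma_{ii'}\sigma_{jj'}+\sigma_{ij'}\sigma_{ji'})^2\le2p_*^{-2}\sum_{(i,j)\in\mathcal D}r_ir_j .\tag{S.3}$$

Also $E(\sum_{\mathcal D}b_{ij}x_ix_j)^2\le\lambda_{\max}^2(\Sigma)\sum b_{ij}^2$, so $\|w_{\mathcal D}\|_{\rm op}\le9/p_*$. These kernels are multilinear in the coordinates. Setting coordinates to zero is therefore a conditional expectation, and it increases neither norm. Sign changes preserve both norms.

Only pairs meeting the windows of $S$ contribute to $u$ and $v$. In (iii), only pairs meeting both of the two disjoint windows contribute to $y$. In (ii), suppose at most one of $i,j$ lies in the windows of $S$. Then $x_ix_j$ is affine in the $S$-coordinates, so its sign average is its value at zero, and the pair does not contribute to $\bar u$. Windows have bounded weight, so (S.3) proves (ii) and (iii).

For (i), write $w_*=\xi^2-\zeta$, where $\zeta=(2p_*)^{-1}\sum_{|i-j|<k}x_ix_jx_i'x_j'$ and $E\zeta=E\xi^2=\frac12$. The part of $\zeta$ with $i\in I_a$ is

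$$\frac1{2p_*}\sum_{i\in I_a}x_ix_i'\sum_{j\in I_{a-1}\cup I_a\cup I_{a+1}}x_jx_j'$$

less its off-band terms. By (S.1) and (S.3) it has norm $O(1/m)$. Parts with $|a-a'|\ge4$ are independent, so $\operatorname{Var}\zeta=O(1/m)$. Finally, $E\xi^4=3\{p_*^2+2\operatorname{tr}(\Sigma^4)\}/(4p_*^2)=\frac34+O(1/m)$. ∎

### S2. A covariance inequality for maxima

Put $\Delta_a=1-E_{\{a\}}$. For $a\le b$, let $P_{ab}=\Delta_a\Delta_bE_{[a,b]^c}$, where $\Delta_a\Delta_a=\Delta_a$. Grouping Hoeffding components by their first and last block gives $\sum_{a\le b}P_{ab}=1-E$.

Below, $f=(f_j)$ is a finite family of smooth compactly supported functions bounded by one. Vectors derived from $f$ carry the $\ell_\infty$ norm inside every $L^q$ norm. Let $J$ be a random set, independent of the data, containing each block independently with probability $\theta=1/(1000d+1)$.

**Lemma 2.** *For each value of $J$, let $\chi_J$ be a function of the blocks with values in $[0,1]$. Then*

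$$\beta(Q_n,Y)\le C\sup_f\max_{J,\,a\le b}\|P_{ab}E_J\{f(Q_n)\chi_J\}\|_q+C\,P(\chi_J\ne1)^{1/2}.$$

*Proof.* Let $h=(h_j)$ be the indicator vector of $Y$ for a finite Borel partition. Vectors derived from $h$ carry the $\ell_1$ norm. We have $2\beta=\sup_{f,h}\sum_j\operatorname{Cov}(f_j(Q_n),h_j)$.

The average of $E_J$ over $J$ is $\prod_a(1-\theta\Delta_a)$. Its inverse is $\prod_a(1+\vartheta\Delta_a)$, with $\vartheta=1/(1000d)$. Put $\tilde h=\prod_a(1+\vartheta\Delta_a)h$. We claim that

$$\|\tilde h\|_2\le C,\qquad\sum_{a\le b}\|\Delta_a\Delta_b\tilde h\|_1\le C.\tag{S.4}$$

*Step 1: a decision list.* Take an independent copy $\varepsilon'$ of the blocks. For $x\in\{0,1\}^m$, let $g(x)$ be the value of $h$ when $\varepsilon_a'$ replaces $\varepsilon_a$ wherever $x_a=1$. Fix $\varepsilon,\varepsilon'$. Form one *term* for each $\alpha$ and each assignment of the at most $2d$ bits on which $(T_\alpha,Y_\alpha)$ depends. Order the terms by decreasing $T_\alpha$, breaking ties by $\alpha$. The first term satisfied by $x$ determines $g(x)$.

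*Step 2: the switching lemma.* Leave each bit free with probability $\vartheta$, and assign the others uniformly. Let $K$ be the free set and $D$ the least depth of a decision tree computing the restricted $g$. Then

$$P(D\ge s)\le\{16d\vartheta/(1-\vartheta)\}^s\le32^{-s}.\tag{S.5}$$

We recall the encoding proof of Razborov (1995). Consider the tree that repeatedly queries the unassigned bits of the first term not yet falsified, until a term is satisfied. If $D\ge s$, choose a path of length at least $s$. Extend the restriction by setting the first $s$ queried bits to agree with the terms in which they were queried. For each such bit, record its position in the term, its answer on the path, and whether it is the last bit recorded for that term. There are at most $(8d)^s$ records.

The extension and the record determine the original restriction. Indeed, the first term not falsified by the extension is the first term queried. The record identifies its queried bits. We reset them to their answers on the path and repeat. The probability of the original restriction is $\{2\vartheta/(1-\vartheta)\}^s$ times that of its extension, which proves (S.5).

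Exchanging $\varepsilon_a$ and $\varepsilon_a'$ preserves their law. So, after averaging over $\varepsilon,\varepsilon'$, (S.5) also holds when all bits outside $K$ are set to zero.

*Step 3: proof of (S.4).* Let $\tau_a$ flip bit $a$. For $S\subset K$,

$$\prod_{a\in S}\Delta_a\prod_{a\in K\setminus S}(1+\Delta_a)h=E\Big[\Big\{\prod_{a\in S}(1-\tau_a)\prod_{a\in K\setminus S}(2-\tau_a)g\Big\}(0)\,\Big|\,\varepsilon\Big].$$

The restricted $g$ is a sum of at most $2^D$ unit vectors, each multiplied by a product of at most $D$ indicators of single bits. If such a product does not involve bit $a$, then $2-\tau_a$ fixes it and $1-\tau_a$ annihilates it. Otherwise either operator replaces one factor by a function bounded by 2. The expression in braces therefore has norm at most $4^D$ for $S=\emptyset$. Its norms over $1\le|S|\le2$ sum to at most $D^24^D$.

Multiplying the left side by $1\{S\subset K\}$ and averaging over $K$ gives $\theta^{|S|}\prod_{a\in S}\Delta_a\tilde h$. Since $E16^D\le2$, Jensen's inequality proves (S.4).

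*Step 4: conclusion.* By self-adjointness, $\sum_j\operatorname{Cov}(f_j(Q_n),h_j)$ is the average over $J$ of $\sum_j\operatorname{Cov}(E_Jf_j(Q_n),\tilde h_j)$. By (S.4), inserting $\chi_J$ costs at most $CP(\chi_J\ne1)^{1/2}$. For each $J$, what remains is at most

$$\sum_{a\le b}\|P_{ab}E_J\{f(Q_n)\chi_J\}\|_q\,\|\Delta_a\Delta_b\tilde h\|_{q/(q-1)} .$$

Interpolation between $L^1$ and $L^2$, followed by concavity, bounds the sum of the second factors by $C\sum_{a\le b}\|\Delta_a\Delta_b\tilde h\|_1^{1-2/q}\le Cm^{4/q}=Ce^4$. ∎

### S3. Smoothing the quadratic statistic

Put $\rho=N^{-1/2}+m^{-1/2}$. Call a polynomial of bounded degree *small* if its $L^2$ norm is at most $C\rho$. Call it *stable* if it is a bounded constant plus a small polynomial.

All degrees below are bounded by an absolute constant. We may therefore fix an absolute $c_1$ such that, when $N\ge q^{c_1}$, small polynomials have $L^{6q}$ norm at most $C/q$.

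**Lemma 3.** *Let $u,v\in\mathcal K$ have norms at most $C$. Then $B(u,v)$ is stable, and $[A(u),A(v)]_J$ is stable if $u$ is flat. If $N\ge q^{c_1}$, then $\|A(u)\|_{6q}\le Cq$, and $\|A(u)\|_{6q}\le C\sqrt q$ for flat $u$.*

*Proof.* A U-statistic of order two has variance at most $2/N$ times that of its kernel. This handles $B(u,v)$. Next,

$$[A(u),A(v)]_J=\nu^{-1}\sum_l\sum_{i,j\ne l}g(e_l;e_i,e_j),\qquad g(e;e',e'')=\nabla_Ju(e,e')\cdot\nabla_Jv(e,e''),$$

with gradients taken in $e$. The terms with $i=j$ form a U-statistic with standard deviation $O(N^{-1/2})$.

Let $g_0(e',e'')$ be the mean of $g$ over $e$. The kernel $g-g_0$ has mean zero in each of its three arguments, so the distinct triples contribute $O(N^{3/2}/\nu)$ in $L^2$ through it. As an operator, $g_0=u\mathcal L_Jv$, whence $\|g_0\|\le2\|u\|_{\rm op}\|v\|$. Symmetrizing $g_0$, we obtain

$$[A(u),A(v)]_J=A(g_1)+\text{a stable polynomial},\qquad g_1\in\mathcal K,\quad\|g_1\|\le C\|u\|_{\rm op}.$$

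This proves the second assertion.

When $N\ge q^{c_1}$, Pisier's inequality now gives $\|A(u)\|_{6q}^2\le Cq(1+\|A(g_1)\|_{6q})$. The finite number $a=\sup_{\|u\|\le1}\|A(u)\|_{6q}$ thus satisfies $a^2\le Cq(1+a)$, so $a\le Cq$. For flat $u$, $\|A(g_1)\|_{6q}\le Cqm^{-1/2}\le C$, which gives the last bound. ∎

Fix $J$ and $0<\eta\le1$. For $w\in\mathcal K$, write $A=A(w)$, $B=B(w)$, $Q=A/\sqrt B$ and

$$U=B\nabla_JA-\tfrac12A\nabla_JB,\qquad R=|U|^2=B^3|\nabla_JQ|^2 .$$

Let $\psi$ be a smooth function with values in $[0,1]$, equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. Define

$$\chi(w)=\psi(B/\eta)\psi(R/\eta),\qquad\Psi(w)=E_J\{f(Q)\chi(w)\}.$$

Let $\partial_u$ denote differentiation with respect to $w$ in the direction $u\in\mathcal K$.

**Lemma 4.** *If $\|w\|,\|u\|,\|v\|\le C$, then $\|\partial_u\Psi(w)\|_q$ and $\|\partial_u\partial_v\Psi(w)\|_q$ are at most $C(q/\eta)^c$. Suppose also that $N\ge q^{c_1}$, $\eta\ge1/C$ and $w$ is flat. Then the first norm is at most $Cq$, and so is the second if $u,v$ are flat.*

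*Proof.* We drop the subscript $J$ from brackets and from $\mathcal L$. For a weight $G$ vanishing unless $B,R\ge\eta/2$, put $\tilde G=GB^{3/2}/R$ and

$$\mathcal DG=\tilde G\big(B\mathcal LA-\tfrac12A\mathcal LB-\tfrac12[A,B]\big)-B[A,\tilde G]+\tfrac12A[B,\tilde G].$$

Since $U\cdot\nabla_JQ=R/B^{3/2}$, Gaussian integration by parts gives $E_J\{f'(Q)G\}=E_J\{f(Q)\mathcal DG\}$. All our weights are smooth with derivatives of polynomial growth, so this is justified. With $\mathcal T_uG=\partial_uG+\mathcal D(G\partial_uQ)$,

$$\partial_u\Psi=E_J\{f(Q)\mathcal T_u\chi\},\qquad\partial_v\partial_u\Psi=E_J\{f(Q)\mathcal T_v\mathcal T_u\chi\}.$$

Each of these two weights is a sum of boundedly many terms $\Theta(B,R)P$. Here $|\Theta|\le C\eta^{-c}$, and $P$ is built from the variables $A(\cdot)$ and $B(\cdot,\cdot)$ by products, brackets and $\mathcal L$. So (S.1) proves the first assertion.

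For the second, we classify the polynomials $P$. By (S.1), applying $\mathcal L$ to a stable polynomial gives a small one. So does taking its bracket with any polynomial of bounded norm. A small polynomial times one of bounded norm is small. By Lemma 3, $B$ and

$$R=B^2[A,A]-AB[A,B]+\tfrac14A^2[B,B]$$

are stable, as are their derivatives $\partial_u$. Replacing an occurrence of $w$ by a flat kernel preserves all these classifications. Finally, $V=\mathcal LA$ is of the form $A(\tilde w)$ with $\tilde w$ flat.

Call $A(w)$, $A(u)$, $A(v)$ and $\mathcal LA(v)$ *free factors*. Apart from stable factors and small terms, the operations act as follows.

- Multiplication by $\partial_uQ=A(u)B^{-1/2}-A(w)B(w,u)B^{-3/2}$ adds one free factor.
- Differentiation $\partial_v$ adds at most one free factor, by turning $V$ into $\mathcal LA(v)$.
- The operator $\mathcal D$ adds no free factor and at most one factor $V$.

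Each $P$ may thus be taken to be small, or of the form $P_0V^iP_1$ with $P_0$ stable and $i\le2$. Here $P_1$ is a product of at most one free factor in $\mathcal T_u\chi$, and of at most two in $\mathcal T_v\mathcal T_u\chi$. Lemma 3 gives $\|P_0P_1\|_{2q}\le Cq$ in both cases.

Since $E_JV=0$, hypercontractivity and the Poincaré inequality in the coordinates of $J$ give $E_JV^{2i}\le C(E_J[V,V])^i$. As $[V,V]$ is stable,

$$\big\|E_J|P_0V^iP_1|\big\|_q\le\|E_JV^{2i}\|_q^{1/2}\,\|P_0P_1\|_{2q}\le Cq .\qquad∎$$

### S4. Nondegeneracy

**Lemma 5.** *Let $J$ be random as in Lemma 2. Take $\eta=1/C$ if $N\ge q^{c_1}$, and $\eta=q^{-6c_1}m^{-50/n}/C$ if $199\le N<q^{c_1}$, with $C$ sufficiently large. Then $P\{\chi(w_*)\ne1\}\le Cm^{-2}$.*

*Proof.* Write $R=\sum_{a\in J}R_a$, where $R_a$ is the contribution of block $a$, and let $R_+=\sum_{a\le m}R_a$. The gradients of $A$ and $B$ in block $a$ equal those of $A(u)$ and $B(u,w_*+w^{\{a\}})$, where $u=w_*-w^{\{a\}}$. By Lemma 1 and (S.1), $\|R_a\|_2\le C/m$. Hence $\max_aR_a\le Cq^c/m$ with probability at least $1-m^{-3}$.

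Given the data, Chernoff's inequality yields

$$P(R<\theta R_+/2)\le\exp\{-\theta R_+/(8\max_aR_a)\}.$$

Since $\eta\ge m^{-1/2}$, it suffices to show that $B\ge\eta$ and $R_+\ge2\eta/\theta$ with probability $1-O(m^{-2})$. In the rest of the proof, brackets involve all blocks.

*Case $N\ge q^{c_1}$.* Up to small polynomials, $B=\|w_*\|^2$ and $R_+=\|w_*\|^4E[A,A]$. Moreover $E[A,A]\ge\operatorname{Var}A=\|w_*\|^2\ge1/3$. Markov's inequality in $L^{6q}$ completes this case.

*Case $199\le N<q^{c_1}$.* For $\gamma=(l,l')$, let $w_\gamma$ and $\xi_\gamma$ be the values of $w_*$ and $\xi$ at $(e_l,e_{l'})$. Put $\bar w=A/\sqrt\nu$. The full vector $U$ equals $\nu^{-1/2}\sum_\gamma(B-\bar ww_\gamma)\nabla w_\gamma$.

Since $\xi_\gamma=e_l^TH^THe_{l'}/\sqrt{2p_*}$ and $\operatorname{tr}(\Sigma^4)\le9p_*$, we have $[\xi_\gamma,\xi_{\gamma'}]=1\{\gamma=\gamma'\}+O(m^{-1/2})$ in $L^2$. Now use Lemma 1(i), (S.1), (S.2) and $\nu\le q^{2c_1}$. With probability $1-O(m^{-2})$,

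$$\max_\gamma|w_\gamma-\xi_\gamma^2+\tfrac12|\le m^{-1/3},\qquad R_+\ge\frac4\nu\sum_\gamma\xi_\gamma^2(B-\bar ww_\gamma)^2-m^{-1/3}.\tag{S.6}$$

The characteristic function of $\xi$ at $x$ is $\prod_i\{1+x^2\lambda_i^2/(2p_*)\}^{-1/2}$, where the $\lambda_i$ are the eigenvalues of $\Sigma$. For large $p_*$ this is at most $(1+x^4/16)^{-1/2}$. So $\xi$ has a bounded density, and $\xi^2$ falls in any given interval of length $2t^2$ with probability at most $Ct$.

Take $s=\lfloor N/2\rfloor$ disjoint pairs $\gamma$; their $\xi_\gamma$ are independent. Call two of them *separated* if their values $\xi_\gamma^2$ are both at least $t^2$ and differ by at least $t^2$. If no two are separated, every value is below $t^2$ or within $t^2$ of the first value that is at least $t^2$. This has probability at most $(Ct)^{s-1}$. Since $s-1\ge0.4n$, that is at most $m^{-2}$ for $t=m^{-5/n}/C$.

Let $\gamma,\gamma'$ be separated and let (S.6) hold. Then $|w_\gamma-w_{\gamma'}|\ge t^2/2$, so $B\ge t^4/(8\nu)$. Also

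$$B(w_\gamma-w_{\gamma'})=w_\gamma(B-\bar ww_{\gamma'})-w_{\gamma'}(B-\bar ww_\gamma),\qquad|w_\gamma|+|w_{\gamma'}|\le\sqrt{2\nu B}.$$

Hence one of $|B-\bar ww_\gamma|$ and $|B-\bar ww_{\gamma'}|$ is at least $t^4/(8\nu)$. By (S.6), $R_+\ge t^{10}/(16\nu^3)-m^{-1/3}$. The last term is negligible because $n\ge200$ gives $t^{10}\ge m^{-1/4}/C$. ∎

### S5. Proof of Theorem 1

Take $c_0\ge200$. Then (2.1) is trivial for $n<200$, and the condition for (2.2) excludes such $n$ when $p_*$ is large. Choose $\eta$ as in Lemma 5. Put $\Lambda=q$ if $N\ge q^{c_1}$, and $\Lambda=(q/\eta)^c$ otherwise. By Lemmas 2 and 5, it suffices to prove

$$\|P_{ab}\Psi(w_*)\|_q\le C\Lambda/m\tag{S.7}$$

for every $J$ and $a\le b$. The left side vanishes if $a$ or $b$ belongs to $J$. So assume that $S=\{a,b\}$ is disjoint from $J$.

*Case $b-a\ge2$.* With the kernels of Lemma 1(iii), put $w(s,t)=w^S+su+tv+sty$. Each of $w(0,0)$, $w(1,0)$ and $w(0,1)$ omits block $a$ or block $b$. Therefore

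$$P_{ab}\Psi(w_*)=P_{ab}\int_0^1\!\!\int_0^1\big(\partial_{u+ty}\partial_{v+sy}\Psi+\partial_y\Psi\big)(w(s,t))\,ds\,dt .$$

The kernels $w(s,t)$, $\sqrt m(u+ty)$ and $\sqrt m(v+sy)$ are flat, and $\|my\|\le C$. Lemma 4 gives (S.7).

*Case $b-a\le1$.* With $u=w_*-w^S$,

$$\Psi(w_*)=\Psi(w^S)+\partial_u\Psi(w^S)+\int_0^1(1-t)\,\partial_u^2\Psi(w^S+tu)\,dt .$$

Let $\mathcal S$ average over independent sign changes of the rows of $\varepsilon_S$. Replacing an entire row $e_l$ by $-e_l$ leaves $A$, $B$ and $R$ unchanged. Hence $E\{\Psi(w_*)\mid\varepsilon_S\}$ is invariant under $\mathcal S$, and $P_{ab}\Psi(w_*)=P_{ab}\mathcal S\Psi(w_*)$.

The first term of the expansion does not involve $\varepsilon_S$, so $P_{ab}$ annihilates it. The second is linear in $u$, with coefficients not involving $\varepsilon_S$, so $\mathcal S\partial_u\Psi(w^S)=\partial_{\bar u}\Psi(w^S)$. By Lemma 1, $\|m\bar u\|\le C$, and $\sqrt m\,u$ and $w^S+tu$ are flat. Lemma 4 again gives (S.7).

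Since $m\asymp p_*$, both bounds follow for a sufficiently large absolute $c_0$. ∎

### S6. Proof of Theorem 2

Hall (1984, Theorem 1) proved the following. For a symmetric degenerate kernel $w$, $A(w)/\|w\|\Rightarrow N(0,1)$ if $(\|w\circ w\|^2+N^{-1}Ew^4)/\|w\|^4\to0$, where $\circ$ is operator composition. Lemma 1 and (S.1) verify this for $w_*$. Since $B(w_*)\to\frac12$ in probability, $Q_n\Rightarrow N(0,1)$.

For the maximum we use the Chen–Stein method with declumping, as in Arratia, Goldstein and Gordon (1989). Let $z_i\in\mathbb R^N$ be column $i$ of the Helmert matrix $(z_{li})_{l\le N}$, so that $\tilde\rho_{ij}$ is the cosine of the angle between $z_i$ and $z_j$. Fix $\lambda>0$, let $t_n$ be as in Theorem 3, and put $\pi_n=\lambda/|\mathcal E|$ and $I_\alpha=1\{|\tilde\rho_\alpha|>t_n\}$. Since $\pi_n\to0$, we have $\sqrt Nt_n\to\infty$.

Call distinct pairs $(i,j),(i',j')\in\mathcal E$ *twins* if $|i-i'|<k$ and $|j-j'|<k$. For two distinct pairs that are not twins, one of the four columns is independent of the other three. By its rotational invariance, the two indicators are independent.

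Order $\mathcal E$, and let $I_\alpha^*$ indicate that $I_\alpha=1$ and no earlier twin is an exceedance. Put $W=\sum_\alpha I_\alpha^*$ and $\lambda^*=EW$. Then $\{W=0\}=\{L_n\le t_n\}$.

Write $P_\alpha=P(\cdot\mid I_\alpha=1)$. We claim that

$$P_\alpha(I_\alpha^*=0)\to0\quad\text{uniformly over }\alpha=(i,j)\text{ with }j-i\ge10k,\ \ i,j\notin\Gamma_{p,\delta}.\tag{S.8}$$

The density of $|\tilde\rho_\alpha|$ is log-concave, so $G_n(t_n+s)\le G_n(t_n)G_n(s)$. Thus $\sqrt N(|\tilde\rho_\alpha|-t_n)$ has bounded moments under $P_\alpha$. For a twin $\alpha'=(i',j')$, regress $z_{i'}$ on $z_i$ and $z_{j'}$ on $z_j$. The residuals are independent of each other and of $(z_i,z_j)$, and the lengths $|z_i|,|z_j|$ are independent of $I_\alpha$. Hence, under $P_\alpha$,

$$|\tilde\rho_{\alpha'}|=|\rho_{ii'}\rho_{jj'}\tilde\rho_\alpha|+O_P(N^{-1/2})\le(1-\delta)t_n+O_P(N^{-1/2}).$$

There are boundedly many twins, so (S.8) follows. In particular $\lambda^*\to\lambda$.

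Let $\mathcal N_i=\{a:|a-i|<2k\}$ and $\mathcal N_\alpha=\mathcal N_i\cup\mathcal N_j$. Then $I_\alpha^*$ depends only on the $e_{la}$ with $a\in\mathcal N_\alpha$. Let $W_\alpha$ be the sum of the $I_{\alpha'}^*$ with $\mathcal N_{\alpha'}\cap\mathcal N_\alpha=\emptyset$. Twins are never both counted in $W$, so

$$E(W-W_\alpha)=O(p\pi_n),\qquad E\{I_\alpha^*(W-W_\alpha-I_\alpha^*)\}=O(p\pi_n^2).\tag{S.9}$$

Define $g(0)=0$ and $g(s+1)=s!\,(\lambda^*)^{-s-1}P\{\mathrm{Po}(\lambda^*)>s\}$. Direct calculation gives $0\le g\le1$ and

$$\lambda^*g(s+1)-sg(s)=1\{s=0\}-e^{-\lambda^*},\qquad Eg(\mathrm{Po}(\lambda^*)+1)=e^{-\lambda^*}.$$

By (S.9), every uniformly bounded random variable $\Xi$ satisfies

$$E\{\Xi(1\{W=0\}-e^{-\lambda^*})\}=-\sum_\alpha E\{\Xi(I_\alpha^*-EI_\alpha^*)g(W_\alpha+1)\}+O(1/p).\tag{S.10}$$

Taking $\Xi=1$ gives $P(W=0)=e^{-\lambda^*}+O(1/p)$. The same argument, with the bounded Stein solution for any other point mass, gives $W\Rightarrow\mathrm{Po}(\lambda)$.

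With $\lambda=e^{-y/2}/\sqrt{8\pi}$ we obtain $P(M_n\le y)\to F(y)$, and Theorem 1 gives the joint law. Finally, the explicit density gives $G_n(t)\sim2e^{-nt^2/2}/\sqrt{2\pi nt^2}$ when $nt^2\to\infty$ and $nt^4\to0$. If $\log p=o(n^{1/2})$ and $nt^2=4\log p-\log\log p+y$, then $|\mathcal E|G_n(t)\to e^{-y/2}/\sqrt{8\pi}$. This proves the last assertion. ∎

### S7. Proof of Theorem 3

Constants may now depend on $k,M_0,\lambda$ and $f$. After the normalization of Section S1, $\sigma_{ii}\asymp r_i\asymp1$, $p_*\asymp p$ and $\kappa_n\asymp\log p/p$.

The function $\varphi(A,B)=f(A/\sqrt B)\psi(4B)$ has bounded first and second derivatives. Put $\Xi(w)=\varphi(A(w),B(w))$. For a large constant $K$, the kernel $\min(w_*^2,K)$ has mean at least $1/3$. Hoeffding's (1963) exponential inequality for bounded U-statistics then gives $P\{B(w_*)<1/4\}\le e^{-N/C}=O(p^{-2})$. So the covariance in (3.1) equals the right side of (S.10) with $\Xi=\Xi(w_*)$.

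Pairs with $j-i<10k$ contribute $O(p\pi_n)=O(1/p)$. For any other $\alpha=(i,j)$, let $w^0$ be $w_*$ with the coordinates in $\mathcal N_\alpha$ set to zero. Decompose $w_*=w^0+u+v+y$ as in Lemma 1(iii), where $u$ restores $\mathcal N_i$ and $v$ restores $\mathcal N_j$. The estimates of Lemma 1 hold for these sets, by the same proof. Define $D_\alpha$ by

$$\Xi(w_*)=\Xi(w^0)+\{\Xi(w^0+u)-\Xi(w^0)\}+\{\Xi(w^0+v)-\Xi(w^0)\}+D_\alpha .$$

*Step 1: reduction to $D_\alpha$.* The first term contributes zero to (S.10), by independence. In the second, we may integrate $I_\alpha^*$ over the coordinates in $\mathcal N_j$. The result is at most $\pi_n$ and is invariant under row sign changes of the coordinates in $\mathcal N_i$. We may therefore average $\Xi(w^0+u)-\Xi(w^0)$ over these signs. By Taylor's formula, the average has $L^1$ norm $O(\|\bar u\|+\|u\|^2)=O(1/p)$. The third term is treated in the same way.

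Also $E|D_\alpha|=O(1/p)$, by Taylor's formula. Writing $E_\alpha$ for expectation under $P_\alpha$, the covariance equals

$$-\pi_n\sum_{j-i\ge10k}E_\alpha\{D_\alpha I_\alpha^*g(W_\alpha+1)\}+O(1/p).\tag{S.11}$$

*Step 2: the effect of one exceedance.* Let $z_a^0$ be $z_a$ with the coordinates in $\mathcal N_\alpha$ set to zero. Let $a$ and $b$ range over the boundedly many columns affected by $\mathcal N_i$ and $\mathcal N_j$ respectively. Then

$$A(y)=\frac1{2p_*\sqrt\nu}\sum_{a,b}\big\{(z_a\cdot z_b)^2-(z_a^0\cdot z_b)^2-(z_a\cdot z_b^0)^2+(z_a^0\cdot z_b^0)^2+O(N)\big\},$$

where $O(N)$ accounts for the terms with $l=l'$. Orders in this step hold in every fixed $L^\ell(P_\alpha)$, uniformly in $\alpha$.

The vectors $z_a^0$ and $z_a-(\sigma_{ai}/\sigma_{ii})z_i$ are independent of $(z_i,z_j)$ and of their counterparts at $j$, and symmetrically at $j$. So the inner products involving a superscript 0 are $O(\sqrt N)$, and

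$$z_a\cdot z_b=\frac{\sigma_{ai}\sigma_{bj}}{\sigma_{ii}\sigma_{jj}}\,z_i\cdot z_j+O(\sqrt N).$$

We have $\log G_n(t)\sim-Nt^2/2$ when $t\to0$ and $Nt^2\to\infty$. Since $\log p=o(n)$, it follows that $Nt_n^2\sim4\log p$. The moment bound on $\sqrt N(|\tilde\rho_\alpha|-t_n)$ then gives $(z_i\cdot z_j)^2=4\sigma_{ii}\sigma_{jj}N\log p\,\{1+o(1)\}$. Hence

$$A(y)=a_\alpha\{1+o(1)\},\qquad a_\alpha=\frac{2\sqrt2\log p}{p_*}\,\frac{r_ir_j}{\sigma_{ii}\sigma_{jj}} .$$

Under $P_\alpha$, the coordinates outside $\mathcal N_i$ keep their original joint law, and so do those outside $\mathcal N_j$. Thus the values of $w^0$ are $O(1)$. The values of $u$ and $v$, as well as $A(u)$ and $A(v)$, are $O(p^{-1/2})$. Each $e_{la}$ remains standard normal, so the values of $y$ are $O(1/p)$ by Hölder's inequality.

Now $D_\alpha=\int_0^1\int_0^1\partial_s\partial_t\Xi(w^0+su+tv+sty)\,ds\,dt$. All terms of the integrand other than $\varphi_AA(y)$ are $O(1/p)$, where $\varphi_A=\partial\varphi/\partial A$. Therefore

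$$D_\alpha=a_\alpha\,\varphi_A(A(w^0),B(w^0))+o(\log p/p).$$

*Step 3: summation.* Insert this in (S.11). By (S.8), we may replace $I_\alpha^*$ by one, at a total cost of $o(\log p/p)$. The variable $\varphi_A(A(w^0),B(w^0))g(W_\alpha+1)$ is independent of $I_\alpha$. Uniformly in $\alpha$, its mean is $\sqrt2\,E\{f'(Q_n)g(W+1)\}+o(1)$.

Since $\lambda^*\to\lambda$, we have $W=\sum_\alpha I_\alpha$ with probability tending to one. For each fixed $s$, $\min(\sum_\alpha I_\alpha,s)$ is an extreme-value form statistic of order $2s$. Theorem 1 and the marginal limits of Section S6 give

$$E\{f'(Q_n)g(W+1)\}\to e^{-\lambda}\int f'\,d\Phi .$$

Since $\sqrt2\,\pi_n\sum_\alpha a_\alpha\sim\lambda\kappa_n$, this proves (3.1).

For $|f|\le1$, the absolute value of the covariance in (3.1) is at most $\beta(Q_n,L_n)$. The supremum of $\int f'\,d\Phi=\int xf(x)\,d\Phi(x)$ over such $f$ is $\sqrt{2/\pi}$. Taking $\lambda=1$ gives the lower bound, and (2.2) gives the matching upper bound. ∎
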